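# Vector Retrieval with Similarity and Diversity: How Much Does Diversity Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Deng and Zhang combine similarity and diversity by retrieving $k$ vectors whose sum points toward the query, and prove that finding the best sum is NP-hard. We ask how good the best sum must be, for an arbitrary corpus of $n$ unit vectors in $\mathbb R^d$ and a query held out from it. Let $A(d,\rho)$ be the largest size of a spherical code with inner products at most $\rho\in(0,1)$. For all but $2kA(d,\rho)$ queries, $k$ inner-product searches find a sum whose angle $\theta$ with the query satisfies

$$\tan\theta\le\frac{1-\rho}{2\sqrt\rho}+\frac{\sqrt{1-\rho^2}}{\rho\sqrt k}.$$

We construct corpora showing that in high dimension both terms are necessary, even for exact optimization. This determines the worst-case accuracy of the median query up to constant factors in two explicit ranges, for large $d$. If $kd^2\le n\le d^{O(1)}$, the cosine has order $\min\{\sqrt{k/d},\,d^{-1/4}\}$. If $12^d\le n\le\exp(d^2/\log d)$ and $k\le2^d$, the angle has order $n^{-1/d}/\sqrt k+n^{-2/d}$.

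## 1 Introduction

A dense retriever that supplies context to a language model should return results that are relevant and that complement one another. The standard tool is Maximal Marginal Relevance (MMR) [2], which subtracts a redundancy penalty from relevance. Gao, Deng and Zhang [1] proposed a single geometric objective instead. Their problem, Vector Retrieval with Similarity and Diversity (VRSD), asks for $k$ vectors whose sum has the largest cosine with the query. The idea is that vectors on different sides of the query cancel each other's deviations. They prove NP-hardness and test a greedy heuristic, using part of each dataset as the queries.

This leaves the premise of the method open. The query need not lie in the cone generated by the corpus, so its neighbors may all err in the same direction. How much can be gained by combining them, if nothing is assumed about the data? And must one solve an NP-hard problem to secure that gain?

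We answer both questions for unit vectors and held-out queries. Our contributions are the following.

* **A guarantee for every corpus.** Theorem 1 proves the inequality in the abstract for all $n$, $d$ and $k<n$. It also gives a dimension-free bound on the exceptional queries.
* **An efficient algorithm.** The guarantee is attained with $k$ inner-product searches. Top-$k$ retrieval, MMR with a fixed weight, and the heuristic of [1] can each miss it by a polynomial factor (Proposition 1).
* **Matching corpora.** Theorem 2 gives three constructions that limit every algorithm. The main one places the corpus on small spheres at many scales at once.

For large $d$, the worst-case accuracy of the median query has the following order. Here $K$ is fixed and $\sigma=n^{-1/d}$.

| Range | Measure | Nearest neighbor | Best sum of $k$ vectors |
|---|---|---|---|
| $kd^2\le n\le d^K$ | cosine | $d^{-1/2}$ | $\min\{\sqrt{k/d},\ d^{-1/4}\}$ |
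| $12^d\le n\le e^{d^2/\log d}$, $k\le 2^d$ | angle | $\sigma$ | $\sigma/\sqrt k+\sigma^2$ |

In both ranges diversity gains a factor $\sqrt k$ until it saturates. A small cosine saturates at its square root, and a small angle at its square.

## 2 Theoretical analysis of existing rules

### 2.1 Limitations of top-$k$, MMR and greedy cosine selection

A *corpus* is a list $v_1,\dots,v_n$ of unit vectors in $\mathbb R^d$, with repetitions allowed. To *hold out* $v_i$ is to use it as the query and retrieve $k$ of the other $n-1$ entries. Throughout, $1\le k<n$.

MMR begins with the most relevant vector. It then repeatedly adds the $x$ that maximizes $\lambda\langle q,x\rangle-(1-\lambda)\max_{y\in S}\langle x,y\rangle$, where $q$ is the query and $S$ is the current selection. The heuristic of [1] repeatedly adds the vector that maximizes the cosine of the new sum with $q$. These rules can remain at the level of a single neighbor.

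**Proposition 1.** *Fix $K$ and $\lambda\in[0,1)$. Let $d$ be large, $k\le d/2$ and $kd^2\le n\le d^K$. Consider top-$k$ retrieval, MMR with weight $\lambda$, or, for odd $k$, the heuristic of [1], each run on all remaining entries. For each rule there is a corpus on which the returned sum has cosine $O_{K,\lambda}(d^{-1/2})$ for all but $2k$ held-out queries.*

The idea is to add a few decoys that attract the rule on every query. The proof is in Appendix C.

### 2.2 Surrounding the query

Suppose the current sum deviates from $q$ in some direction. A natural correction is to tilt $q$ the opposite way and search again. This succeeds if every such tilt still has good matches, in which case we will call $q$ *surrounded*.

A query that is not surrounded has a tilt that separates it from nearly the whole corpus. We show that moving each such query partway toward its tilt produces a union of few spherical codes. Codes have limited size, so few queries can fail.

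## 3 A guarantee for every corpus

### 3.1 Problem definition

**Definition 1.** The *VRSD angle* $\theta_i$ is the least angle between $v_i$ and $\sum_{j\in S}v_j$, over all $k$-element sets $S\subseteq[n]\setminus\{i\}$. Zero sums and obtuse angles count as $\pi/2$, and $\tan(\pi/2)=\infty$. We write $\theta^*(n,d,k)$ for the supremum, over all corpora, of the median of $\theta_1,\dots,\theta_n$.

**Definition 2.** For $0<\rho<1$, a *$\rho$-code* is a set of unit vectors with pairwise inner products at most $\rho$. Its largest possible size in $\mathbb R^d$ is $A(d,\rho)$.

The queries whose nearest neighbor has cosine at most $\rho$ form a $\rho$-code. Thus $A(d,\rho)$ describes exactly what ordinary retrieval guarantees, and it is our benchmark.

Fix $\rho\in(0,1)$ and put

$$p_0=\frac{1-\rho}{2\sqrt\rho},\qquad T=p_0+\frac{\sqrt{1-\rho^2}}{\rho\sqrt k},\qquad \tau=\sqrt{k(1-\rho^2)},\qquad b=\frac{1+\rho^2}{2\tau}+\frac{\tau}{2k}.$$

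Since $b/\rho-\rho/\tau=\tau/(k\rho)=T-p_0$, we may define

$$p=T+\rho/\tau=p_0+b/\rho. \tag{1}$$

**Definition 3.** The entry $v_i$ is *surrounded* if, for every $h\perp v_i$ with $|h|\le1$, at least $k$ indices $j\ne i$ satisfy $\langle pv_i-h,v_j\rangle\ge b$. Let $E$ be the set of indices that are not surrounded.

### 3.2 The algorithm

**Algorithm 1 (tilted search).** *Input:* a unit query $q$, the candidates, $k$ and $\rho$.

1. Set $g=0$.
2. Repeat $k$ times:
   * Set $h=g/\max\{|g|,\tau\}$.
   * Select an unused candidate $x$ that maximizes $\langle pq-h,x\rangle$.
   * Replace $g$ by $g+x-\langle x,q\rangle q$.
3. Return the selected candidates.

The vector $g$ is the component of the current sum orthogonal to $q$.

**Lemma 1.** *If $q=v_i$ is surrounded, the sum returned by Algorithm 1 makes an acute angle $\theta$ with $q$, and $\tan\theta\le T$.*

*Proof.* Let $H(g)=|g|$ if $|g|\ge\tau$, and $H(g)=(|g|^2/\tau+\tau)/2$ otherwise. Then $H(g)\ge\max\{|g|,\tau/2\}$ and $H(0)=\tau/2$. The gradient of $H$ is the vector $h$ in the algorithm. It is the projection of $g/\tau$ onto the unit ball, so it is $(1/\tau)$-Lipschitz.

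Before each step, fewer than $k$ candidates have been used. Hence the selected vector $x=aq+x'$, where $x'\perp q$, satisfies $pa-\langle h,x'\rangle\ge b$. Also $|x'|^2=1-a^2\le1+\rho^2-2\rho a$. By (1),

$$H(g+x')-H(g)\le\langle h,x'\rangle+\frac{|x'|^2}{2\tau}\le pa-b+\frac{1+\rho^2-2\rho a}{2\tau}=Ta-\frac{\tau}{2k}.$$

Adding the $k$ steps gives $H(g)\le T\langle s,q\rangle$ for the final sum $s$. Therefore $\langle s,q\rangle>0$ and $|g|\le T\langle s,q\rangle$. ∎

### 3.3 Few queries are not surrounded

**Lemma 2.** *There are unit vectors $u_i$, $i\in E$, with $|u_i-v_i|^2\le\rho$, and a partition of $E$ into at most $2k-1$ classes, such that $\langle u_i,u_j\rangle<\rho$ for distinct $i,j$ in the same class.*

*Proof.* For $i\in E$, choose $h_i$ violating Definition 3 and put $w_i=pv_i-h_i$. Draw an arc from $i$ to $j\in E\setminus\{i\}$ if $\langle w_i,v_j\rangle\ge b$. Out-degrees are at most $k-1$, so every subgraph has a vertex of total degree at most $2k-2$. The graph can therefore be properly colored with $2k-1$ colors, and we take the color classes.

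Let $r=\sqrt{1+p^2}$ and define

$$m_i=rv_i+w_i,\qquad z_i=rv_i-w_i,\qquad u_i=m_i/|m_i|.$$

Then

$$|m_i|^2=|z_i|^2+4rp,\qquad |m_i|^2\le(r+p)^2+1=2r(r+p). \tag{2}$$

For distinct $i,j$ in one class,

$$\langle m_i,m_j\rangle=\langle z_i,z_j\rangle+2r\big(\langle w_i,v_j\rangle+\langle w_j,v_i\rangle\big)<|z_i||z_j|+4rb.$$

By (2) and the Cauchy–Schwarz inequality, $|m_i||m_j|\ge|z_i||z_j|+4rp$. Hence

$$|m_i||m_j|-\langle m_i,m_j\rangle>4r(p-b). \tag{3}$$

The function $B(t)=\tfrac12\big((1+\rho)t-(1-\rho)\sqrt{1+t^2}\big)$ vanishes at $p_0$ and has derivative at least $\rho$. By (1), $B(p)\ge b$, which rearranges to $2(p-b)\ge(1-\rho)(r+p)$. By (2), the right side of (3) is then at least $(1-\rho)|m_i||m_j|$. Thus $\langle u_i,u_j\rangle<\rho$.

Finally, $m_i=(r+p)v_i-h_i$ and $r+p\ge\sqrt{1+p_0^2}+p_0=\rho^{-1/2}$. The angle between $u_i$ and $v_i$ is therefore acute with tangent at most $\sqrt\rho$, so $|u_i-v_i|\le\sqrt\rho$. ∎

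**Theorem 1.** *For every corpus and every $\rho\in(0,1)$, Algorithm 1 returns a sum at an acute angle $\theta$ with*

$$\tan\theta\le\frac{1-\rho}{2\sqrt\rho}+\frac{\sqrt{1-\rho^2}}{\rho\sqrt k} \tag{4}$$

*for every held-out query outside $E$. Moreover:*

1. *$|E|\le(2k-1)A(d,\rho)$.*
2. *Either $|E|<k\rho^{-3}$, or the root mean square of $\langle v_i,v_j\rangle$ over $(i,j)\in E\times E$ is at most $8\rho$.*

*Proof.* Inequality (4) and part 1 follow from Lemmas 1 and 2.

For part 2, take a class of size $M$ and let $t_{ij}=\langle u_i,u_j\rangle$. The polynomial

$$f(t)=(t-\rho)(t+2\rho)^2=t^3+3\rho t^2-4\rho^3$$

is nonpositive for $t\le\rho$, and $f(1)\le4$. So $\sum_{i,j}f(t_{ij})\le4M$. Since $\sum t_{ij}^3=|\sum u_i^{\otimes3}|^2\ge0$, we get, in the Frobenius norm,

$$\Big\|\sum_i u_iu_i^{\top}\Big\|^2=\sum_{i,j}t_{ij}^2\le\tfrac43\big(\rho^2M^2+M/\rho\big).$$

Suppose $|E|\ge k\rho^{-3}$. Summing the norms over the classes gives

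$$\Big\|\sum_{i\in E}u_iu_i^\top\Big\|\le\tfrac2{\sqrt3}\Big(\rho|E|+\sqrt{2k|E|/\rho}\Big)\le3\rho|E|.$$

With $e_i=v_i-u_i$ we have $v_iv_i^\top\preceq2u_iu_i^\top+2e_ie_i^\top$ and $|e_i|^2\le\rho$. The Frobenius norm is monotone on positive semidefinite matrices, so $\|\sum_{i\in E}v_iv_i^\top\|\le8\rho|E|$. This is the claim. ∎

Part 2 does not involve the dimension. It says that for small $\rho$, many queries can fail only if they are nearly orthogonal to one another.

The theorem also covers fresh queries. If the query and $n-1$ candidates are drawn independently from any one distribution on the sphere, then by symmetry (4) fails with probability at most $(2k-1)A(d,\rho)/n$.

### 3.4 Time complexity

Algorithm 1 makes $k$ maximum inner-product searches over the unused candidates, and $O(kd)$ further arithmetic operations. With linear scans its cost is $O(knd)$. Section 4.4 chooses $\rho$ from $n$ and $d$ alone, so the rates in the introduction need no tuning to the data.

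## 4 Optimality of the guarantee

We now show that the two terms of (4) are limits of the VRSD objective itself.

**Theorem 2.** *In each of the following cases there is a corpus of $n$ unit vectors in $\mathbb R^d$, $d\ge2$, for which the conclusion holds for every $i$.*

*(a) If $n\le A(d-1,\rho)$, then $\tan\theta_i\ge(1-\rho)/(2\sqrt\rho)$.*

*(b) Let $0<\eta<1/2$. If $k\rho\le c_\eta$ and $n<\tfrac12\rho^2A(d,\rho)^{1-\eta}$, then $\tan\theta_i\ge(1-\eta)/(\rho\sqrt k)$.*

*(c) If $0<\delta\le1/100$ and $n\le\big(c/(\delta\sqrt k)\big)^{d-1}\delta^{\,C\log\log(1/\delta)}$, then $\sin\theta_i\ge\delta$.*

*Here $c_\eta>0$ depends only on $\eta$, and $c,C>0$ are absolute constants.*

Part (a) recovers the first term of (4) exactly. When $\rho$ is bounded away from $1$ and $k\rho>c_\eta$, that term is comparable to the whole bound. When $k\rho\le c_\eta$, part (b) recovers the second term up to the factor $1-\eta$. Part (c) treats the second term for small angles.

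### 4.1 A one-sided corpus

*Proof of (a).* Take a $\rho$-code $x_1,\dots,x_n$ in $\mathbb R^{d-1}$, and define the unit vectors

$$v_i=\frac{(\sqrt\rho,\,x_i)}{\sqrt{1+\rho}},\qquad w_i=\frac{(-\sqrt\rho,\,x_i)}{\sqrt{1+\rho}}.$$

For $j\ne i$ we have $\langle w_i,v_j\rangle\le0$. Every sum of other entries therefore lies in the half-space $\langle w_i,\cdot\rangle\le0$. Hence $\sin\theta_i\ge\langle w_i,v_i\rangle=(1-\rho)/(1+\rho)$, which is the stated bound on the tangent. ∎

### 4.2 A corpus without cancellation

In a code, $k$ vectors may nearly cancel, and their short sum may point at the query. We show that every code has a large subcode in which this does not happen.

*Proof of (b).* Let $\mathcal C$ be a $\rho$-code of size $M=A(d,\rho)$. For a set $U$ write $s_U=\sum_{x\in U}x$. For $s\ne0$ put

$$N(s)=\{x\in\mathcal C:\langle x,s\rangle\le-\sqrt{2\rho}\,|s|\}.$$

If $N(s)$ has $m$ elements, then $2\rho m^2\le|s_{N(s)}|^2\le m+\rho m^2$. Thus $|N(s)|\le1/\rho$. Applying this with $s\in\mathcal C$ and choosing greedily, we find a subcode $\mathcal C_1$ of size at least $\rho M/2$ whose inner products all exceed $-\sqrt{2\rho}$.

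Call a $k$-set $S\subseteq\mathcal C_1$ *short* if $|s_S|^2<(1-\eta)k$. Put $\ell=\lceil\eta^2k/32\rceil$.

**1. Every short set contains $\ell$ elements of some $N(s_U)$ with $U\subseteq\mathcal C$ and $1\le|U|\le\eta\ell$.**

Let $W_{xy}=\max\{0,-\langle x,y\rangle\}$ for $x,y\in S$. The entries of $W$ sum to more than $\eta k$. For every nonnegative unit vector $z$,

$$0\le\Big|\sum_x z_x\,x\Big|^2\le1+\rho k-z^\top Wz.$$

Since $W$ is symmetric and nonnegative, its operator norm is at most $2$. The squares of its row sums therefore total at most $4k$. Call a row *heavy* if its sum is at least $\eta/2$. The heavy rows carry at least $\eta k/2$, so by Cauchy–Schwarz there are at least $\eta^2k/16$ of them.

Put each element of $S$ in $U$ independently with probability $\varepsilon=\eta^3/64$. For a heavy row $x$, the sum $\sum_{y\in U}W_{xy}$ has mean at least $\varepsilon\eta/2$, and variance at most $\sqrt{2\rho}$ times its mean. Take $c_\eta$ small, and note that $\rho\le k\rho\le c_\eta$. By Chebyshev's inequality, with probability at least $0.9$ we have $x\notin U$ and

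$$\langle x,s_U\rangle\le k\rho-\varepsilon\eta/4\le-2\sqrt{k\rho}.$$

As $|s_U|^2\le k+\rho k^2\le2k$, this implies $x\in N(s_U)$.

By Markov's inequality, the probability that more than half of the heavy rows fail is at most $0.2$. The probability that $|U|>2\varepsilon k$ is at most $0.5$. Some $U$ avoids both events, and $2\varepsilon k\le\eta\ell$. This proves the claim.

**2. A random subcode has no short set.**

There are at most $(M^\eta/\rho)^\ell$ sets of $\ell$ elements as in step 1. A uniformly random $n$-subset of $\mathcal C_1$ contains a given one with probability at most $(2n/(\rho M))^\ell$. By the assumption on $n$, the product of these numbers is less than $1$. So some $n$-subset contains no short set.

In this corpus every sum of $k$ other entries has length at least $\sqrt{(1-\eta)k}$, and inner product at most $k\rho$ with the query. For small $c_\eta$ it follows that

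$$\tan^2\theta_i\ge\frac{1-\eta}{k\rho^2}-1\ge\frac{(1-\eta)^2}{k\rho^2}.\qquad∎$$

### 4.3 A corpus that is curved at every scale

For small angles the task is harder. A query may have exponentially many close neighbors, and no $k$ of them may balance. Points on a small sphere have a mean that is pulled toward its center, but this pull is strong enough only if they are spread widely relative to its radius. We therefore arrange that every selection lies near a sphere whose radius suits its spread.

**Definition 4.** For $0<R\le1$, a set of unit vectors is an *$R$-ring* if there is a unit vector $e$ such that all members $v$ satisfy $|v-e|\le R$, and the values $\langle v,e\rangle$ lie in an interval of length $\delta R$.

**Lemma 3.** *Suppose $y,x_1,\dots,x_k$ lie in an $R$-ring and $\frac1k\sum_j|x_j-y|^2\ge8\delta R$. Then the angle between $y$ and $\sum_jx_j$ has sine at least $\delta$.*

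*Proof.* Let $\bar x$ be the mean of the $x_j$, and let $D=1-\langle\bar x,y\rangle\ge4\delta R$. The component of $\bar x$ orthogonal to $y$ is $g=\bar x-y+Dy$. Since $\langle y,e\rangle\ge1/2$,

$$R|g|\ge\langle g,e-y\rangle=\langle\bar x-y,e\rangle+D\langle y,e\rangle\ge-\delta R+2\delta R.$$

So $|g|\ge\delta$, while $|\bar x|\le1$. ∎

**Lemma 4.** *Let $X$ be a finite set of unit vectors in $\mathbb R^d$, let $R\le1$, and let $0<\varepsilon\le1/4$. Some subset of $X$ of size at least $\delta(1-2\varepsilon)^d|X|$ can be partitioned into $R$-rings so that any two of its points at distance less than $\varepsilon R$ lie in the same ring.*

*Proof.* Draw a sequence of independent uniform centers from the ball of radius $2$ about the origin. Assign each $x\in X$ to the first center within distance $R/2$ of it. Keep $x$ only if that center is within $R/2-\varepsilon R$. Each point is kept with probability $(1-2\varepsilon)^d$, so we may fix an outcome that keeps at least this fraction.

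If two kept points are less than $\varepsilon R$ apart, each one's center is within $R/2$ of the other point. They therefore have the same center.

Each cluster has diameter at most $R$. Take any of its points as $e$. The values $\langle v,e\rangle$ on the cluster lie in an interval of length $R^2/2$, which is covered by at most $1/\delta$ intervals of length $\delta R$. Keep only the points in the most populated interval. ∎

*Proof of (c).* **1. The scales.** Put $u=8k\delta$ and $Q_j=256^{(3/2)^j}$. Let $J\ge0$ be the first index with $uQ_J\ge1$, so that $J=O(\log\log(1/\delta))$. Define

$$R_j=\min\{1,uQ_j\}\quad(0\le j\le J),\qquad s_0=128\,\delta\sqrt k,\qquad s_j=u\sqrt{Q_j}\quad(1\le j\le J).$$

These choices give

$$s_0^2\ge8\delta R_0,\qquad s_j^2/k\ge8\delta R_j\quad(1\le j\le J). \tag{5}$$

For $j<J$ we also have $s_{j+1}=\varepsilon_jR_j$, where $\varepsilon_j=Q_j^{-1/4}\le1/4$.

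**2. The corpus.** Fix a unit vector $e$. The ball of radius $1/2$ in $e^\perp$ contains an $s_0$-separated set of at least $(2s_0)^{-(d-1)}$ points, by comparison of volumes. Lift these points along $e$ to the unit sphere. Distances do not decrease, and the lifted points lie within distance $1$ of $e$. By the pigeonhole principle, at least a $\delta$ fraction of them form a $1$-ring. This is the single ring of level $J$.

For $j=J-1,\dots,0$, apply Lemma 4 to the surviving points with $R_j$ and $\varepsilon_j$. Call the resulting rings those of level $j$. Later deletions preserve the properties of earlier levels. The number of survivors is at least

$$(2s_0)^{-(d-1)}\,\delta^{J+1}\prod_{j\ge0}(1-2\varepsilon_j)^d.$$

The numbers $\varepsilon_j=4^{-(3/2)^j}$ are summable, so $\prod_j(1-2\varepsilon_j)$ is a positive absolute constant. For suitable $c$ and $C$ there are therefore at least $n$ survivors. Keep any $n$ of them.

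**3. The angles.** Take a query $y$ and $k$ other points $x_1,\dots,x_k$. Let $j\le J$ be the largest index with $\max_l|x_l-y|\ge s_j$. Such an index exists because the corpus is $s_0$-separated.

All the $x_l$ lie in the level-$j$ ring of $y$. For $j=J$ there is only one ring, and for $j<J$ they are closer to $y$ than $s_{j+1}$.

If $j=0$, their mean squared distance from $y$ is at least $s_0^2$. If $j\ge1$, it is at least $s_j^2/k$. In both cases (5) and Lemma 3 give $\sin\theta_i\ge\delta$. ∎

### 4.4 Explicit rates

We write $\asymp$ for equality up to constant factors.

**Theorem 3.** *The following hold for all sufficiently large $d$.*

1. *Fix $K$. If $kd^2\le n\le d^K$, then $\cos\theta^*(n,d,k)\asymp\min\{\sqrt{k/d},\,d^{-1/4}\}$. The constants and the threshold for $d$ depend only on $K$.*
2. *If $12^d\le n\le\exp(d^2/\log d)$ and $k\le2^d$, then $\theta^*(n,d,k)\asymp\sigma/\sqrt k+\sigma^2$, where $\sigma=n^{-1/d}$. The constants are absolute.*

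*In both cases Algorithm 1 attains this accuracy on every corpus, for all but a fraction of the queries that tends to $0$ as $d\to\infty$.*

*Proof.* **1.** Take $\rho=1/(9\sqrt d)$. For $M$ unit vectors, the matrix $\sum v_iv_i^\top$ has trace $M$ and hence Frobenius norm at least $M/\sqrt d$. Their root mean square inner product thus exceeds $8\rho$. Theorem 1 gives $|E|<729kd^{3/2}=O(n/\sqrt d)$. Outside $E$, (4) gives $\tan\theta\le\frac32d^{1/4}+9\sqrt{d/k}$, as required.

For the converse we use the *polynomial corpus* of [13]. Choose a prime $P\in[\sqrt d/4,\sqrt d/2]$ and let $D=\lceil3K\rceil$. To each polynomial of degree at most $D$ over $\mathbb F_P$, associate the normalized indicator vector of its graph in $\mathbb R^{P^2}$. There are $P^{D+1}\ge n$ such vectors. Their pairwise inner products lie in $[0,\mu]$, where $\mu=D/P$. Each has inner product $P^{-1/2}$ with the normalized all-ones vector $e$. A sum of $k$ of them therefore has length at least $\max\{\sqrt k,\,k/\sqrt P\}$. Hence $\cos\theta_i\le\mu\min\{\sqrt k,\sqrt P\}$.

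**2.** Write $\rho=1-\chi^2/2$ with $0<\chi\le1$. Comparison of volumes, together with the lifting in Section 4.3, gives

$$(2\chi)^{-(d-1)}\le A(d,\rho)\le(3/\chi)^d.$$

Take $\chi=12\sigma$ in Theorem 1. Then $|E|\le2^{1-d}n$, and the right side of (4) is $O(\sigma^2+\sigma/\sqrt k)$.

Conversely, take $\chi=\frac12n^{-1/(d-2)}$, which has order $\sigma$ because $\log n\le d^2$. Theorem 2(a) gives $\theta^*=\Omega(\sigma^2)$. This suffices if $k\ge\sigma^{-2}$.

Otherwise let $\delta=c'\sigma/\sqrt k\ge c'\sigma^2$, for a small constant $c'$. Once $d$ is large in terms of $c'$, we have $\log(1/\delta)\le3d/\log d$. The size allowed in Theorem 2(c) is then at least $n(c/c')^{d-1}e^{-C'd}$, where $C'$ does not depend on $c'$. For small enough $c'$ this is at least $n$, so $\theta^*\ge\delta$. ∎

## 5 Conclusion

The geometric premise of VRSD holds for every corpus of unit vectors that is large compared with $kA(d,\rho)$: most held-out queries are surrounded. The resulting accuracy consists of a term that decays like $1/\sqrt k$ and a term that additional results cannot remove. In the ranges of Theorem 3, $k$ ordinary searches achieve the same worst-case guarantee as an exact solution of the NP-hard problem, up to a constant factor.

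## Appendix

### A Limitations

Our results concern unit vectors, and queries that are held out from the corpus or drawn from the same distribution. They measure the sum-vector objective and make no claim about the quality of generated text. Optimality refers to the worst case over corpora. On a particular corpus, exact VRSD may be much better than Algorithm 1.

Between the two ranges of Theorem 3, our answer is expressed through $A(d,\rho)$, whose growth is not fully known. The corpus sizes in Theorems 1 and 2 also differ by the factors stated there.

We do not determine the accuracy for fixed $d$ and $n\to\infty$, where (4) need not be tight. For $d=k=2$, rounding angles to a grid and applying Roth's theorem on three-term progressions [16] gives $\theta^*=o(1/n)$, whereas (4) gives only $O(1/n)$.

### B Extended related work

Recent work on diverse retrieval develops quadratic programming [3] and welfare formulations [4] for optimizing a given instance. We bound the optimum itself, and know of no earlier distribution-free bound for VRSD.

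The factor $1/\sqrt k$ is familiar from Maurey's lemma [5], herding [6] and deterministic approximate Carathéodory theorems [7]. Algorithm 1 belongs to this family, and its smoothed potential is a standard device there. Those results approximate a target that is already in the convex hull. Here the distance from the query to the cone of the other vectors must also be controlled.

The squared angle in (4) corresponds, in fixed dimension, to the polytope approximation bounds of Dudley [8] and of Bronshteyn and Ivanov [9]. Lemma 2 adapts their idea of displacing a point along a separating direction. Lifting a spherical code to separated pairs of vectors, as in Section 4.1, also appears in the study of contrastive embeddings [10]. The cubic polynomial in Theorem 1 is an instance of the method of [14].

The use of spheres to exclude averages is due to Behrend [11], and sharp bounds for non-averaging sets in fixed dimension appear in [15]. Arithmetic alone keeps a mean of $k$ lattice points only $1/k$ of the spacing away from a different lattice point. The rings in Section 4.3 achieve order $1/\sqrt k$ of the spacing, which is what matches (4). The random partition in Lemma 4 is the ball carving of [12].

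### C Proof of Proposition 1

Use the polynomial corpus of Section 4.4, with its parameters $P$, $\mu=O_K(d^{-1/2})$ and $e$. It occupies at most $d/4$ coordinates. Let $f$ be an unused coordinate vector and put $y(\beta)=\beta e+\sqrt{1-\beta^2}f$. Its inner product with every polynomial vector is $\beta/\sqrt P$. In each case we add at most $2k$ decoys, fill the corpus with polynomial vectors, and hold out a polynomial vector.

**Top-$k$.** Add $k$ copies of $y_+=y(\beta)$, where $\beta=2\mu\sqrt P=O_K(d^{-1/4})$. They have relevance $2\mu$, so they are the results returned. The cosine is $2\mu$.

**The heuristic of [1].** In addition to these copies, add $k$ copies of $y_-=-y(\beta-\varepsilon)$, with $\varepsilon>0$ sufficiently small. The sum $y_++y_-$ has length $O(\varepsilon)$. As $\varepsilon\to0$, its cosine with the query tends to $\sqrt{(1-\beta^2)/P}$, which exceeds $4\mu$ for large $d$.

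We show by induction that the heuristic alternates between $y_+$ and $y_-$. Before an odd step the sum has length $O(k\varepsilon)$, so the heuristic selects the most relevant vector, which is $y_+$. At the next step, another $y_+$ or a polynomial vector would give cosine at most $3\mu$. Selecting $y_-$ gives a positive multiple of $y_++y_-$, so $y_-$ is selected. For odd $k$ the final sum is $y_++O(k\varepsilon)$, whose cosine is at most $3\mu$.

**MMR.** Add one vector $y(\beta)$ of relevance $2\mu/(1-\lambda)$, and $k-1$ further unused coordinate vectors. MMR selects $y(\beta)$ first. From then on, every polynomial vector has score at most $\lambda\mu-2\mu<0$, while every remaining coordinate vector has score $0$. MMR therefore selects the coordinate vectors, and the final cosine is $2\mu/((1-\lambda)\sqrt k)$. ∎
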